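# Exact decentralized set-valued state estimation: Sharp limits on signal space decomposition

Claude

*Autonomous unpublished manuscript*

*Abstract*— A finite state machine with $m$ external symbols can be observed by coarse sensors whose set-valued state estimates are intersected. We ask how small the sensor alphabets can be made while the intersection remains exact. Among machines for which binary sensors suffice, the worst-case alphabet size attainable with $p\le 2^{m-2}$ sensors is $m-\log_2p$, up to an additive 2. Deciding whether some set of binary sensors suffices is EXPSPACE-complete. For $d$ above a large multiple of $\log m$ and machines of polynomial size, distinguishing the optimal alphabet size 2 from a size above $m-d$ takes nondeterministic space $2^{(1\pm\varepsilon)d}$. In the same range, binary sensors can remain exact for $2^{2^{(1-\varepsilon)d}}$ steps although every exact scheme needs an alphabet larger than $m-d$. Every polynomial-space design algorithm that guarantees exactness saves only $O(\log m)$ symbols on infinitely many machines for which polynomially many binary sensors suffice. The lower bounds use no complexity assumption and hold for chain-decomposable machines.

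## I. Introduction

Set-valued estimators return all states of a system that are compatible with a measured string. Their cost grows quickly with the number of external symbols, which makes it attractive to replace one fine sensor by several coarse ones. Bajcinca and Kouhi [1], building on [2], attach a distributed state machine to each coarse sensor and intersect the resulting state sets. They give conditions under which no accuracy is lost. In the best case, where the transition relation is a single non-deterministic chain, $p$ sensors with $\lceil m^{1/p}\rceil$ symbols each can replace a sensor with $m$ symbols. Both papers leave the optimal decomposition of the signal space as a problem for future work.

This article determines how much of that saving can be guaranteed. We measure a decomposition by its largest sensor alphabet, which governs the memory of the sliding-window estimators in [2]. We consider the favourable case in which binary sensors are known to suffice, and ask for a saving of $d$ symbols per sensor. A simple construction achieves this with fewer than $2^{d+1}$ sensors. We show that it is nearly optimal in three respects: the number of sensors (Theorem 1), the length of the strings on which exactness has to be tested (Theorem 2), and the workspace of the design algorithm (Theorem 4). The last two statements concern $d\ge C\log m$ for a large constant $C$. With no bound on the number of sensors, the optimization problem is EXPSPACE-complete (Theorem 3). All hard instances are finite, chain-decomposable machines, so they belong to the basic class of [1].

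For centralized discrete-event systems, sensor selection is NP-complete [3], [4] and hard to approximate under complexity assumptions [5]. Yin [6] shows that decentralized observation is undecidable when arbitrary local decision maps are combined by an exclusive-or. In our problem the local estimators and the fusion rule are fixed, and only the sensors are designed. The closest technical precedent is due to Barceló, Libkin and Reutter [7]. They prove EXPSPACE-completeness, with doubly exponential shortest witnesses, for the intersection of all instances of a parameterized regular expression. We borrow their idea of representing exponentially many automata by one small object, and Kozen's idea [8] of checking each tape cell by a separate automaton. Two further ingredients are needed here. The first makes the estimates exact for every state and every string that does not encode an accepting computation. The second defeats every sensor that saves $d$ symbols, whichever symbols it merges.

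Section II fixes the setting. Section III gives the upper bounds, the constructions and the main theorems, and Section IV concludes.

## II. Preliminaries

### A. Notation & conventions

Logarithms are to base 2. The set of finite strings over $W$ is $W^*$. A string $w$ has length $|w|$ and reversal $\tilde w$. The *residual* of $K\subseteq W^*$ by a string $v$ is $v^{-1}K=\{u;\ vu\in K\}$.

We use two results of complexity theory. Let $s(m)\ge\log m$ be space-constructible. Nondeterministic space $s$ is contained in deterministic space $O(s^2)$ [9]. If $s'=o(s)$, some language is accepted in nondeterministic space $s$ but not in nondeterministic space $O(s')$ [10].

### B. State machines & state sets

As in [1], a state machine $P=(X,W,\Delta,X)$ has a transition relation $\Delta\subseteq X\times W\times X$. Every state is initial, and $P$ is non-blocking, that is, every state has an outgoing transition. Throughout, $n=|X|$ and $m=|W|\ge2$ are finite, and $|P|$ is the length of an explicit listing of $X$, $W$ and $\Delta$.

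The *prediction* $\rho(w)$ is the set of end states of paths labeled by $w$, and equals $X$ for the empty string. For $\omega\in W$, let $\chi(\omega)$ be the set of states with an outgoing $\omega$-transition. The *estimate* is $\chi(w\omega)=\rho(w)\cap\chi(\omega)$.

A machine is *chain-decomposable* in the sense of [1] exactly when no state has two incoming transitions with the same symbol. Indeed, this condition is necessary, and under it the transitions of each single symbol form a chain.

### C. Signal space decompositions

A *sensor* is an equivalence relation $A$ on $W$, whose classes are the symbols it reports. It either *merges* or *separates* each pair of symbols. It is *binary* if it has at most two classes. The *indicator* of $\omega$ has the classes $\{\omega\}$ and $W\setminus\{\omega\}$. We write $w'\sim_Aw$ for strings of equal length that are equivalent symbol by symbol. The distributed state machine of $A$ computes

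$$\rho_A(w)=\bigcup_{w'\sim_Aw}\rho(w'),\qquad \chi_A(w)=\bigcup_{w'\sim_Aw}\chi(w').$$

A *bank* $\mathcal A$ is a nonempty set of sensors. It computes $\rho_{\mathcal A}=\bigcap_{A\in\mathcal A}\rho_A$ and $\chi_{\mathcal A}=\bigcap_{A\in\mathcal A}\chi_A$. It is a *decomposition* if every pair of distinct symbols is separated by one of its sensors, which is the consistency condition of [1].

*Definition 1:* A bank *fails* on a string $w$ if it violates one of

$$\rho_{\mathcal A}(w)=\rho(w),\qquad \chi_{\mathcal A}(w)=\chi(w). \tag{1}$$

It is *exact* if it fails on no string. Its *resolution* is the largest number of classes of any of its sensors. The least resolution of an exact decomposition of $P$ is denoted by $\operatorname{res}(P)$.

Clearly $2\le\operatorname{res}(P)\le m$. Two observations will be used repeatedly. First, if every sensor of $\mathcal A$ is refined by a sensor of $\mathcal A'$, then

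$$\rho(w)\subseteq\rho_{\mathcal A'}(w)\subseteq\rho_{\mathcal A}(w),\qquad \chi(w)\subseteq\chi_{\mathcal A'}(w)\subseteq\chi_{\mathcal A}(w). \tag{2}$$

Second, if every indicator is refined by a sensor of $\mathcal A$, then $\mathcal A$ is a decomposition and

$$\chi_{\mathcal A}(w\omega)=\rho_{\mathcal A}(w)\cap\chi(\omega). \tag{3}$$

For such a bank, any failure implies a wrong prediction on a string that is no longer.

## III. Limits of Decentralized Computation

### A. A universal decomposition

Let $1\le d\le m-2$, and fix a set $D$ of $d+2$ symbols. Let $\mathcal B_d$ consist of all sensors that split $D$ into two nonempty classes and leave every other symbol in a class by itself. This bank has $2^{d+1}-1$ sensors and resolution $m-d$. Every binary sensor is refined by one of its members. These facts yield all our upper bounds.

*Proposition 1:* Let $1\le d\le m-2$.

(a) If $\operatorname{res}(P)=2$, then $\mathcal B_d$ is an exact decomposition.

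(b) If $\operatorname{res}(P)>m-d$, there is a string of length below $2^nn^{2^{d+1}}$ on which every bank of binary sensors fails.

(c) The machines for which $\mathcal B_d$ is not exact are accepted in nondeterministic space $O(2^d\log n+|P|)$.

*Proof:* Part (a) follows from (2). By (3), if $\mathcal B_d$ is not exact, its prediction is wrong on some string. Put $p=|\mathcal B_d|$. Consider the automaton that reads $w$, maintains $\rho(w)$, and guesses a path in each of the $p$ distributed machines. It accepts when all paths end in one state outside $\rho(w)$. It accepts exactly the strings with a wrong prediction and has at most $2^nn^p$ states. Guessing an accepting run proves (c). In case (b), $\mathcal B_d$ is not exact, so the automaton accepts a string of length below $2^nn^p$. By (2), every binary bank fails on that string. ∎

### B. Guarded automata

From now on, $m\ge5$ and $W=\{0,1\}\cup U$ with $|U|=m-2$. Let $E$ be the set of two-element subsets of $U$, called *pairs*.

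*Definition 2:* A *guarded automaton* $N$ is a nondeterministic finite automaton over an alphabet $\Gamma$, with one initial state, in which each transition may carry one pair $e\in E$ as its *guard*. For a sensor $A$, the automaton $N_A$ retains the unguarded transitions and those whose guard is merged by $A$.

Thus a coarser sensor allows more runs. The next lemma turns a string accepted under all sensors of a bank into an estimation error. After a fixed set of binary sensors is added, no other errors occur.

*Lemma 1:* From $N$ one can compute, in time polynomial in $m$ and the size of $N$, a non-blocking, chain-decomposable machine $P$ over $W$ and a decomposition $\mathcal C$ of $O(m^4)$ binary sensors with the following properties.

(a) Suppose that every sensor of a bank $\mathcal A$ merges some pair in $E$, and that some $z\in\Gamma^*$ is accepted by $N_A$ for all $A\in\mathcal A$. Then each equation in (1) is violated on some string.

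(b) Suppose that every sensor of a bank $\mathcal A$ separates $0$ from $1$, and that $\mathcal A\cup\mathcal C$ fails on a string of length $T$. Then some $z$ with $|z|\le T+n$ is accepted by $N_A$ for all $A\in\mathcal A$.

Moreover, every string over $W$ labels a path of $P$.

*Proof:* We define a language $K\subseteq W^*$, derive $P$ from it, and then prove (a) and (b).

*Frames.* Add two letters $\flat$ and $\diamond$ to $\Gamma$, and pad $\Gamma$ with unused letters to a size $2^\kappa$. Add an unguarded $\diamond$-transition from each accepting state of $N$ to a new state without outgoing transitions. Then $N_A$ accepts $z$ exactly when it has a run on $z\diamond$ from the initial state.

Cut each string over $W$, from the left, into *frames* of a fixed length. The last frame may be incomplete. A frame begins with $\kappa$ *data slots*, each permitting the symbols $0$ and $1$, which encode the *letter* of the frame in $\Gamma$. They are followed by one slot $(e,\tau)$ for every $e\in E$ and every transition $\tau$ of $N$. This slot permits the two symbols of $e$. It is *raised* if it holds the larger one in a fixed order on $U$.

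The complete frames in the maximal initial run of letters $\flat$ are *idle*. The other complete frames are *live*. Number the symbols of $U$ by binary words of length $\lceil\log m\rceil$, and let $E_j$ be the set of pairs whose numbers differ in bit $j$. The sets $E_j$ cover $E$.

Let $K$ consist of the strings satisfying the following conditions. Apart from (K0), they refer to complete frames only.

- **(K0)** Every slot holds a permitted symbol.
- **(K1)** No idle frame has a raised slot.
- **(K2)** If a slot $(e,\tau)$ is raised in a live frame, then:
  - $\tau$ reads the letter of that frame, and starts at the initial state if the frame is the first live one;
  - every raised slot of that frame names $\tau$;
  - every raised slot of the next frame names a transition that starts where $\tau$ ends;
  - if $\tau$ has a guard $e'$, the slot $(e',\tau)$ of that frame is raised.
- **(K3)** For each $j$, either every live frame or no live frame has a raised slot $(e,\tau)$ with $e\in E_j$.
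- **(K4)** Every frame with letter $\diamond$ has a raised slot.

By (K3), if one live frame has a raised slot, then all do. The language $K$ is prefix-closed. If $\beta$ is the frame with letter $\flat$ and no raised slot, then $\beta^{-1}K=K$.

A deterministic automaton of polynomial size recognizes $K$. It stores the position in the frame, the data bits and a constant number of flags. For the previous and the current frame, it also stores the transition named and the set of indices $j$ that occur. There are at most $2m$ such sets. Minimizing this automaton yields the residuals of $K$ in polynomial time.

*The machine.* The states of $P$ are the nonempty residuals of $K$, together with the language $W^*$. The transitions are

$$(\omega^{-1}R,\ \omega,\ R)\qquad\text{for all states } R \text{ and symbols }\omega\text{ with }\omega^{-1}R\ne\emptyset .$$

Each state has at most one incoming transition per symbol, so $P$ is chain-decomposable. The state $W^*$ has a loop for every symbol. Every other state is the residual of $K$ by a nonempty string, since $\beta^{-1}K=K$, and therefore has an outgoing transition. All states are prefix-closed languages. Following a path backwards thus gives

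$$R\in\rho(w)\iff\tilde w\in R,\qquad R\in\rho_A(w)\iff u'\sim_A\tilde w\ \text{ for some }u'\in R. \tag{4}$$

The bank $\mathcal C$ contains:

- all indicators;
- for each $j$, a binary sensor separating $\{0,1\}$ and all pairs in $E_j$;
- for any $e,e'\in E$, a binary sensor separating $\{0,1\}$, $e$ and $e'$.

These sensors exist because the listed pairs form a bipartite graph in each case.

*Part (a).* Let $u$ consist of frames with letters $z\diamond$ and no raised slots. By (K4), $u\notin K$. For $A\in\mathcal A$, take a run $\tau_1\tau_2\cdots$ of $N_A$ on $z\diamond$. In frame $i$, raise all slots $(e,\tau_i)$ for which $A$ merges $e$. The resulting string $u'$ satisfies $u'\sim_Au$ and (K0)–(K4).

By (4), the state $K$ lies in $\rho_{\mathcal A}(\tilde u)\setminus\rho(\tilde u)$. If $\omega$ labels a transition leaving this state, it also lies in $\chi_{\mathcal A}(\tilde u\omega)\setminus\chi(\tilde u\omega)$.

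*Part (b).* By (3), some state $R$ lies in $\rho_{\mathcal A\cup\mathcal C}(w)\setminus\rho(w)$ with $|w|\le T$. Then $R\neq W^*$, so $R=v^{-1}K$ for some $v$ with $|v|<n$. Put $u=v\tilde w$. By (4), $u\notin K$, but for each sensor $A\in\mathcal A\cup\mathcal C$ there is a string $u_A\in K$ with $u_A\sim_Au$.

If $u$ violated (K0) by a symbol $\omega$, so would $u_A$ for the indicator $A$ of $\omega$. Hence $u$ satisfies (K0). Consequently, $u$ and $u_A$ agree in every slot whose two permitted symbols are separated by $A$.

A violation of (K1) or (K2) is determined by the data slots and at most two further slots. A violation of (K3) is determined by the data slots and the slots belonging to one set $E_j$. In each case, some sensor $A\in\mathcal C$ would transfer the violation to $u_A$. So $u$ satisfies (K0)–(K3) and must violate (K4). Some frame of $u$ therefore has letter $\diamond$ and no raised slot. By (K1) and (K3), no complete frame of $u$ has a raised slot.

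Let $z\diamond$ be the letters of the live frames up to this one, and let $A\in\mathcal A$. The frames of $u_A$ have the same letters as those of $u$. By (K4) and (K3), every live frame of $u_A$ has a raised slot. By (K2), these slots name a run of $N$ on $z\diamond$ from the initial state. Each guard of this run belongs to a slot that is raised in $u_A$ but not in $u$, so $A$ merges it. Thus $N_A$ accepts $z$, and $|z|\le|u|\le T+n$. ∎

### C. The number of sensors

A sensor $A$ *respects* a function $c\in\{0,1\}^U$ if $c(a)=c(a')$ for every pair $\{a,a'\}\in E$ that $A$ merges. Let $A_c$ be the binary sensor with classes $\{0\}\cup c^{-1}(0)$ and $\{1\}\cup c^{-1}(1)$. It respects $c$ and separates $0$ from $1$.

A guarded automaton with $O(m^3)$ states can test this property. It reads the $m-2$ values of $c$. Its first transition chooses a pair $\{a,a'\}$ and carries it as a guard, and it accepts if $c(a)\ne c(a')$. Under a sensor $A$, it accepts exactly the functions that $A$ does not respect. This test gives the first main result.

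*Theorem 1:* Let $m\ge5$ and $1\le p\le2^{m-2}$.

(a) Every machine with $m$ symbols and $\operatorname{res}(P)=2$ has an exact decomposition with at most $p$ sensors and resolution at most $m-\log p+2$.

(b) There is a chain-decomposable machine with $m$ symbols, $m^{O(1)}$ states and $\operatorname{res}(P)=2$, independent of $p$, for which every exact bank of at most $p$ sensors has resolution at least $m-\log p-2$.

*Proof:* For (a), use the sensor that separates all symbols if $p\le4$. Otherwise use $\mathcal B_d$ with $d=\lfloor\log p\rfloor-1$.

For (b), apply Lemma 1 to the test above. No string is accepted under all the sensors $A_c$. By Lemma 1(b), these sensors together with $\mathcal C$ are exact, so $\operatorname{res}(P)=2$. By Lemma 1(a), every exact bank contains, for each $c$, a sensor that respects $c$. A sensor with at most $q$ classes respects at most $2^q$ functions. Hence an exact bank of at most $p$ sensors and resolution $q$ satisfies $p\,2^q\ge2^{m-2}$. ∎

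*Example 1:* Let $m=64$. A single non-deterministic chain is estimated exactly by six binary sensors. The machine of Theorem 1(b) is also estimated exactly by binary sensors, but needs at least $2^{60}$ of them. With 1024 sensors, one of them must still report at least 52 symbols. ∎

### D. Sensors as memory cells

The test of Section III-C allows a run to skip a task unless the sensor respects a function attached to that task. We use this to assign tape cells to sensors. A sensor with many classes may be assigned several cells, and the following definition ensures that a small automaton can still handle them together.

*Definition 3:* A *tag* is a tuple $\lambda=(c,g)\in\{0,1\}^U\times\{0,1\}^G$, where $G\geq1$ is an integer. Its length is $L=m-2+G$. Given tags $\lambda_\mu=(c_\mu,g_\mu)$, $\mu=1,\dots,M$, a sensor $A$ is *light* if it merges some pair in $E$ and, for every $y\in\{0,1\}^M$, there is an index $\gamma\le G$ with

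$$g_\mu(\gamma)=y_\mu\qquad\text{for all }\mu\text{ such that }A\text{ respects }c_\mu. \tag{5}$$

A *tape machine* is a nondeterministic Turing machine without input. It has one finite binary tape, initially zero, whose ends it can sense. It may also write output symbols.

*Lemma 2:* There is a constant $c_0$ with the following property. Suppose that $\mu\mapsto\lambda_\mu$ is computed by a Boolean circuit with $S\ge L$ gates, where $c_0S\le M\le2^m$. From this circuit and a tape machine $H$ with $M$ cells, $h$ states and no output, one can compute in time polynomial in $S$ and $h$ a guarded automaton $N$ such that:

(a) if $H$ accepts, some string $z$ is accepted by $N_A$ for every light sensor $A$;

(b) if $z$ is accepted by $N_A$ for all $A\in\{A_{c_\mu};\ \mu\le M\}$, then $H$ has an accepting computation of at most $|z|$ steps.

*Proof:* Take $\Gamma=\{1,2,3,4\}\times\{0,1,\#\}$, so that a string is an interleaving of four *tracks*. A track is a sequence of *rounds*, each opened by $\#$. A round is a sequence of *claims* $(b,\lambda)$, where $b$ is a bit and $\lambda$ is a tag. Each claim is written as $L+1$ bits.

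A round is *truthful* if, for some $y\in\{0,1\}^M$, all its claims have the form $(y_\mu,\lambda_\mu)$. It is *contradictory* if it contains both $(0,\lambda_\mu)$ and $(1,\lambda_\mu)$ for some $\mu$.

*Checking a track.* A guarded automaton, the *checker*, verifies the format of a track and guesses an index $\gamma\le G$ at the start of each round. For each claim $(b,(c,g))$, it does one of two things:

- it verifies that $g(\gamma)=b$; or
- it takes a transition guarded by a pair $\{a,a'\}$ and verifies that $c(a)\ne c(a')$.

This needs $O(GLm^2)$ states. Under a light sensor, the checker accepts every track of truthful rounds: it chooses $\gamma$ by (5) and uses the second option whenever $c_\mu$ is not respected. Under $A_{c_\mu}$, the second option is unavailable for claims with tag $\lambda_\mu$, so all such claims in a round carry the bit $g_\mu(\gamma)$. Thus a track accepted under all the sensors $A_{c_\mu}$ has no contradictory round.

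*Removing a tape.* Let $J$ be a tape machine with $s\le M$ cells. We define a procedure $J^\circ$ that stores the state and head position of $J$ and a counter, but not the tape. It writes to two tracks that $J$ does not use.

Initially, $J^\circ$ opens a round on one track and writes $(0,\lambda_\mu)$ for $\mu=1,\dots,s$. To simulate a step, call the track of the most recently opened round *old*, and open a round on the other, *new*, track. For $\mu=1,\dots,s$, guess a bit $b$, and write $(b,\lambda_\mu)$ to the old track and $(b',\lambda_\mu)$ to the new one. Away from the head, $b'=b$. At the head, choose a transition of $J$ that reads $b$, let $b'$ be the bit it writes, and copy its output. After this pass, update the state and head position. The procedure accepts when $J$ reaches an accepting state.

Each round lists the tape once as it is written and, unless it is the last round, once as it is guessed in the next step. Every accepting computation of $J$ therefore gives an accepting computation of $J^\circ$ whose rounds on these two tracks are truthful. Conversely, if none of these rounds is contradictory, all guesses are correct. An accepting computation of $J^\circ$ then simulates an accepting computation of $J$ and reproduces its output.

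*Two removals.* Form $H^\circ$ with tracks 1 and 2. Its head position and counter occupy $O(m)$ bits, and it obtains tags by evaluating the circuit with one cell per gate. It can thus be implemented as a tape machine with at most $c_0S$ cells, for an absolute constant $c_0$, and a number of states polynomial in $S$ and $h$.

Since $c_0S\le M$, we can form $H^{\circ\circ}$ with tracks 3 and 4. Its stored state, head position and counter now take only polynomially many values, and the first $c_0S$ tags can be tabulated. The outputs of its accepting computations are therefore recognized by an ordinary nondeterministic automaton of polynomial size.

Let $N$ be the product of this automaton with four checkers. Each letter moves only one checker, so each transition carries at most one guard.

If $H$ accepts, then $H^{\circ\circ}$ has an accepting computation with truthful rounds on all four tracks. This proves (a). In case (b), no round of $z$ is contradictory. Tracks 3 and 4 then certify that tracks 1 and 2 are the output of an accepting computation of $H^\circ$. These in turn certify an accepting computation of $H$. Each step of $H$ contributes a letter to $z$. ∎

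It remains to choose almost $2^d$ tags for which every sensor that saves $d$ symbols is light. We use independent families in the sense of Kleitman and Spencer [11], generated by random polynomials as in Joffe [12].

*Lemma 3:* Fix a rational $\delta\in(0,1)$. Let $4/\delta\le d\le m-2$ and $M=2^{\lfloor(1-\delta)d\rfloor}$. There are $M$ tags for which every sensor with at most $m-d$ classes is light. They are computed by a circuit with $S$ gates, $L\le S\le m^{O(1)}$, which can be found in space $m^{O(1)}$. The exponents depend only on $\delta$.

*Proof:* Put $\ell=\lceil(6/\delta)\log m\rceil$ and $G=2^\ell\ell m$, so that $L=m^{O(1)}$. Identify tags with elements of the field of order $2^L$, and regard the indices $\mu$ as distinct elements of that field. Let $\lambda_\mu=f(\mu)$ for a uniformly random polynomial $f$ of degree below $\ell$. Any $\ell$ or fewer of these tags are independent and uniform. We require two properties.

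(i) For every forest of $d-2$ pairs in $E$, fewer than $\ell$ indices $\mu$ have $c_\mu$ constant on each pair of the forest.

(ii) For every assignment of bits $y_\mu$ to at most $\ell$ indices, some $\gamma$ satisfies $g_\mu(\gamma)=y_\mu$ for all of them.

A uniform function is constant on each pair of a given forest of this size with probability $2^{-(d-2)}$. Since $\delta d-2\ge\delta d/2$, property (i) fails with probability at most

$$m^{2d}M^\ell\,2^{-(d-2)\ell}\le2^{2d\log m-\ell\delta d/2}\le m^{-d}<\tfrac12 .$$

Property (ii) fails with probability at most

$$(2M)^\ell(1-2^{-\ell})^G\le2^{\ell m}\exp(-\ell m)<\tfrac12 .$$

Hence some $f$ has both properties.

A sensor with at most $m-d$ classes has at most that many on the $m-2$ symbols of $U$. It therefore merges all pairs of some forest with $d-2\ge1$ pairs. By (i), it respects $c_\mu$ for fewer than $\ell$ indices, and by (ii) it is light.

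Horner's rule gives a circuit with $O(\ell L^2)$ gates. An irreducible polynomial defining the field, and a polynomial $f$ satisfying (i) and (ii), can be found by exhaustive search in polynomial space. ∎

The three lemmas combine into the following reduction.

*Proposition 2:* For each rational $\delta\in(0,1)$ there is a constant $C_0$ with the following property. Let $C_0\log m\le d\le m-2$, and let $H$ be a tape machine with $M=2^{\lfloor(1-\delta)d\rfloor}$ cells, at most $m^2$ states and no output. In space $m^{C_0}$ one can compute a chain-decomposable machine $P$ with $m$ symbols and $|P|\le m^{C_0}$. It has a decomposition $\mathcal D$ of at most $M+m^{C_0}$ binary sensors such that:

(a) if $H$ accepts, then $\operatorname{res}(P)>m-d$;

(b) if $\mathcal D$ fails on a string of length $T$, then $H$ accepts within $T+n$ steps.

In particular, if $H$ does not accept, then $\mathcal D$ is exact and $\operatorname{res}(P)=2$.

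*Proof:* Take the tags of Lemma 3. For large $C_0$, we have $d\ge4/\delta$ and $M\ge c_0S$. Apply Lemma 2, then Lemma 1, and put $\mathcal D=\mathcal C\cup\{A_{c_\mu};\ \mu\le M\}$. Every bank of resolution at most $m-d$ consists of light sensors, so (a) follows from parts (a) of Lemmas 2 and 1. Statement (b) follows from their parts (b). ∎

### E. The time of the first error

The estimators in [2] use windows of bounded length. It is natural to test a decomposition on all such windows before using it on longer strings. A slowly accepting machine $H$ shows how little such a test establishes.

*Theorem 2:* For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold whenever $C\log m\le d\le m-2$.

(a) There is a chain-decomposable machine with $m$ symbols, at most $m^C$ states and $\operatorname{res}(P)>m-d$, for which some decomposition into binary sensors satisfies (1) on all strings of length at most $2^{2^{(1-\varepsilon)d}}$.

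(b) For every machine with $m$ symbols, at most $m^C$ states and $\operatorname{res}(P)>m-d$, every bank of binary sensors fails on a string of length below $2^{(2d+1)2^d}$.

*Proof:* We may assume that $\varepsilon$ is rational. Apply Proposition 2 with $\delta=\varepsilon/2$ to a tape machine that counts in binary from $0$ to $2^M-1$ and then accepts. This machine has a constant number of states and takes at least $2^M-1$ steps. Hence $\operatorname{res}(P)>m-d$, while $\mathcal D$ fails on no string shorter than $2^M-1-n$.

Put $x=2^{(1-\varepsilon)d}$. For large $C$, we have $M\ge2x$ and $2\le n\le x$. Thus $2^M-1-n>2^x$, which proves (a). Part (b) is Proposition 1(b) with $n\le m^C\le2^d$. ∎

### F. The complexity of optimal decomposition

We first treat the exact optimization problem, for which explicit tags are enough.

*Theorem 3:* Deciding whether a finite state machine satisfies $\operatorname{res}(P)=2$ is EXPSPACE-complete under polynomial-time many-one reductions. This remains true for chain-decomposable machines.

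*Proof:* The case $m=2$ is trivial. For $m\ge3$, we have $\operatorname{res}(P)=2$ exactly when $\mathcal B_{m-2}$ is exact. Membership follows from Proposition 1(c) and [9].

For hardness, fix a language in EXPSPACE and an input $x$. Choose $m$ polynomial in $|x|$ and large enough that a tape machine with $M=2^{m-4}$ cells can write $x$ and run a decision procedure for the language. Let $H$ be such a machine, with polynomially many states, accepting exactly when $x$ is not in the language.

Let $c_\mu$ be $01$ followed by the $(m-4)$-bit expansion of $\mu-1$. Let $G=2$ and $g_\mu=01$. These tags have a circuit of size $S=O(m)$, and $M\ge c_0S$ for large $m$.

A binary sensor respects at most two nonconstant functions on $U$, and these are complementary. It therefore respects at most one $c_\mu$. It also merges a pair in $E$, because $|U|\ge3$. Hence every binary sensor is light.

Lemmas 2 and 1 now produce a chain-decomposable machine $P$ in polynomial time. If $H$ accepts, no binary bank is exact. Otherwise, $\mathcal C\cup\{A_{c_\mu};\ \mu\le M\}$ is exact. Thus $\operatorname{res}(P)=2$ exactly when $x$ is in the language. ∎

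For approximation, fix an integer-valued function $d=d(m)$. The *$d$-gap problem* asks an algorithm to accept if $\operatorname{res}(P)>m-d$ and to reject if $\operatorname{res}(P)=2$. Either answer is allowed on other machines.

*Theorem 4:* For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $d(m)$ be computable in space $O(m)$, with $C\log m\le d(m)\le m-2$ for all large $m$. On machines with $|P|\le m^C$, the $d$-gap problem is solvable in nondeterministic space $O(d\,2^d)$. It is not solvable in nondeterministic space $O(2^{(1-\varepsilon)d})$, even when these machines are chain-decomposable.

*Proof:* The upper bound follows from Proposition 1(a) and (c), since $n\le|P|\le2^d$ for large $m$.

For the lower bound, assume that $\varepsilon$ is rational, and put $\delta=\varepsilon/3$. Take $C_0$ from Proposition 2, and choose $C\ge C_0/(1-\varepsilon)$ large enough that

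$$s(m)=2^{\lfloor(1-2\delta)d(m)\rfloor}\ge m$$

for large $m$. Then $s$ is space-constructible and $2^{(1-\varepsilon)d(m)}=o(s(m))$. By [10], some language $Y$ is accepted in nondeterministic space $s$ but not in nondeterministic space $O(2^{(1-\varepsilon)d})$.

For an input $x$ of length $m$, let $H$ write $x$ and simulate the acceptor of $Y$. It needs $O(m)$ states and $O(s(m))$ cells. For large $m$, these are at most $m^2$ and $M=2^{\lfloor(1-\delta)d\rfloor}$, respectively. Proposition 2 gives a machine $P_x$ with $|P_x|\le m^{C_0}$ such that

$$x\in Y\ \Rightarrow\ \operatorname{res}(P_x)>m-d,\qquad x\notin Y\ \Rightarrow\ \operatorname{res}(P_x)=2.$$

Computing and storing $P_x$ takes space $O(m^{C_0})=O(2^{(1-\varepsilon)d})$. An algorithm within this space bound that solved the gap problem on all but finitely many of the machines $P_x$ would contradict the choice of $Y$. ∎

This limits every design procedure that works in polynomial space, whether or not it is based on chains or quotient machines.

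*Corollary 1:* Consider a deterministic algorithm that outputs an exact decomposition of every chain-decomposable machine, using workspace polynomial in $|P|$. There are a constant $C$ and infinitely many chain-decomposable machines such that:

- each has an exact decomposition into at most $m^C$ binary sensors;
- on each, the output of the algorithm has resolution greater than $m-C\log m$.

Conversely, for every constant $C$, some polynomial-space algorithm outputs an exact decomposition of every finite state machine, with resolution at most $\max\{2,\,m-C\log m\}$ whenever $\operatorname{res}(P)=2$.

*Proof:* Let the workspace be $O(|P|^a)$ with $a\ge1$. Use the machines $P_x$ from the proof of Theorem 4, with $\varepsilon=1/2$ and $d=\lceil C'\log m\rceil$. Choose $C'$ large enough for that theorem and such that $m^{aC_0}\le2^{d/2}$.

For $x\notin Y$, the machine $P_x$ has an exact decomposition into at most $2^d+m^{C_0}=m^{O(1)}$ binary sensors. Suppose that the output had resolution at most $m-d$ on all but finitely many of these machines. For $x\in Y$, exactness forces a resolution above $m-d$. Counting the classes of each sensor as it is output would then solve the gap problem on all but finitely many $P_x$ in space $O(2^{d/2})$. The proof of Theorem 4 excludes this.

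For the converse, we may assume $m\ge3$ and $C\geq1$. Put $d=\min\{m-2,\lceil C\log m\rceil\}$. By Proposition 1(c) and [9], exactness of $\mathcal B_d$ can be decided in polynomial space. Output $\mathcal B_d$ if it is exact, and otherwise the sensor that separates all symbols. Proposition 1(a) gives the bound. ∎

## IV. Conclusions

We have determined worst-case limits of exact estimation by intersection for finite machines that admit binary sensors. Saving $d$ symbols per sensor takes $\Theta(2^d)$ sensors. For $d$ above a large multiple of $\log m$ and machines of polynomial size, recognizing that such a saving is available takes nondeterministic space $2^{(1\pm\varepsilon)d}$. Establishing it by testing binary sensors requires strings of length $2^{2^{(1\pm\varepsilon)d}}$. The bank $\mathcal B_d$, which ignores the transition relation, attains all three upper bounds. The large savings that [1] obtains for machines with few chains therefore do not extend to all machines with an exact binary decomposition, even among chain-decomposable ones.

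The lower bounds apply to any class of explicitly described hybrid state machines that contains the finite ones. They concern worst-case instances with growing $m$ and fusion by intersection. Theorem 3 also relies on the number of sensors being unrestricted: if it is given in unary, the product construction of Proposition 1 places the design problem in PSPACE. We have not determined the exact exponent for deterministic space in Theorem 4, which lies between $d$ and $2d$ to first order.
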